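# Minimax Policy Regret in Markov Games with Function Approximation and Discontinuous Opponents

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Markov games in which the opponent reacts to the learner's last $m$ policies. For Lipschitz opponents, Nguyen-Tang & Arora (2025) state a policy regret of $\tilde O((H+m)\sqrt{d\gamma T})$ over $T$ episodes of length $H$, where $d$ is an Eluder coefficient and $\gamma$ is a sup-norm and bracketing entropy. We prove the bound $\tilde O(H\sqrt{d\gamma T}+mdH)$ with no continuity assumption and with $\gamma$ reduced to a VC-type entropy. A lower bound matches it in all five parameters, up to logarithmic factors. We also show that two hypotheses of the earlier theorem must be strengthened for any algorithm to succeed, and we work with the repaired hypotheses. Our main tool is a replay schedule that keeps adaptively collected data in logarithmically many blocks of independent episodes.

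## 1. Introduction

In multi-agent reinforcement learning (RL), the other players often respond to what the learner does. *Policy regret* (Arora et al., 2012) accounts for this by evaluating each benchmark policy against the responses it would have provoked. Nguyen-Tang & Arora (2024) studied this criterion in tabular Markov games. Nguyen-Tang & Arora (2025), henceforth NA25, extended the study to function approximation with the algorithm BOVL. More recently, Arora (2026) treated finite partially observable games with posterior-Lipschitz opponents, obtaining a model-based bound with an additive memory term and an $\Omega(\sqrt{dT})$ lower bound.

The last two works need smooth opponents. NA25 also needs a finite cover of the policy class that is accurate at all states simultaneously. This excludes even threshold policies on $[0,1]$, as well as opponents that change behavior abruptly along a continuum of policies. In supervised learning, VC theory handles such classes, but its guarantees fail on adaptively collected data (Example 4.1). Under low Bellman rank, Jiang et al. (2017) and Dong et al. (2020) recover VC-type guarantees by drawing fresh samples for each test. Their bounds depend on the number of actions and on larger powers of the rank and horizon. We therefore ask:

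**What is the optimal policy regret under function approximation, and does attaining it require any continuity?**

Our answer has three parts.

- The algorithm DROP has policy regret $\tilde O(H\sqrt{d\gamma T}+mdH)$ (Theorem 1). It needs neither Lipschitz assumption of NA25. Its entropy $\gamma$ involves covers on only $2T$ points. This entropy is at most a constant times that of NA25, and can be logarithmic in $T$ when theirs is infinite.
- Both terms are optimal up to logarithmic factors (Theorem 2). The VC-type requirement is also necessary: for every binary response class, the VC dimension determines the regret in an associated game (Proposition 2).
- Theorem 1 of NA25 does not hold as stated. Completeness and the value Eluder condition are imposed there only for the true opponent, and the opponent Eluder condition only at the first step. Either restriction permits linear regret for every learner (Proposition 1). We impose these hypotheses for all candidate opponents and all steps. Linear and tabular models satisfy the repaired hypotheses.

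| | NA25 | This work |
|---|---|---|
| Opponent and values | Lipschitz in the policy | No continuity |
| Entropy | Uniform covers and brackets | Covers on $2T$ points |
| Completeness and Eluder conditions | Insufficient as stated | All candidates and steps |
| Policy regret | $(H+m)\sqrt{d\gamma T}$ | $H\sqrt{d\gamma T}+mdH$ |
| Lower bound | None | Matching |

*Table 1. Comparison for values in $[0,1]$, omitting logarithmic factors.*

### 1.1. Technical Contribution

The main new ingredient is *dyadic replay*. If each of $K$ batches is treated as a separate independent sample, the entropy is paid $K$ times. Since $K$ can be of order $dH$, this loses a factor $\sqrt{dH}$. We instead merge batches as a binary counter merges its digits. At each merge we discard the old data and run the old policies again on a schedule fixed in advance. Only $O(\log K)$ blocks exist at any time, and each policy is run only $O(\log K)$ times.

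The merging pattern comes from the data structures of Bentley & Saxe (1980). Ending a batch when the data refute the current hypothesis follows Xiong et al. (2023), and Arora (2026) uses such a rule for policy regret. That known idea is what makes the memory cost additive.

## 2. Problem Setup and Preliminaries

A Markov game has states $\mathscr S$, learner actions $\mathscr A$, opponent actions $\mathscr B$, horizon $H$ and a fixed initial state $s_1$. Write $x_h=(s_h,a_h,b_h)$. The unknown reward is $r_h(x_h)\in[0,1]$, and the unknown transition is $s_{h+1}\sim\mathbb P_h(\cdot|x_h)$. We normalize the value scale $\bar V$ of NA25 to $1$. All regret bounds scale linearly with it.

**Interaction Protocol.** In episode $t$ the learner picks a Markov policy $\pi^t$ from a class $\Pi$. The opponent plays the Markov policy $\mathfrak A_t(\pi^1,\dots,\pi^t)$. The learner observes the states, both players' actions and the rewards. We write $V^{\pi,\nu}$ for the expected return of a policy pair.

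**Adaptive Adversaries.** As in NA25, the opponent is stationary with known memory $m\ge1$. This means that $\mathfrak A_t$ is a fixed function of the last $\min\{t,m\}$ policies. Let $\mu^*(\pi)$ be its response to $m$ copies of $\pi$. We write $\mathbb E_\pi$ for expectation under $(\pi,\mu^*(\pi))$, and put $J(\pi)=V^{\pi,\mu^*(\pi)}$ and $J^*=\sup_\pi J(\pi)$.

**Policy regret minimization.** The objective is
$$\mathrm{PR}(T)=\sup_{\pi\in\Pi}\sum_{t=1}^T\Big(V^{\pi,\mathfrak A_t(\pi,\dots,\pi)}-V^{\pi^t,\mathfrak A_t(\pi^1,\dots,\pi^t)}\Big).$$

**Additional Notation.** Let $\ell=\log(eT)$ and $\mathbb T_hv=r_h+\mathbb P_hv$. For a measure $p$, let $p[w]=\int w\,dp$. The symbol $\lesssim$ hides absolute constants. We assume that all suprema and selections are measurable. We also assume that the planner's maximum is attained; otherwise a $1/T$-maximizer adds at most $1$ to the regret.

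## 3. Problems with Large State-Action Spaces

The learner is given two classes. The first is $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$, where $\mathcal F_h$ consists of $[0,1]$-valued functions of $x_h$. The second is a set $\Psi$ of responses $\mu=(\mu_h)_h$ with $\mu_h:\mathscr S\times\Pi\to\Delta(\mathscr B)$. Let $\Psi_h=\{\mu_h:\mu\in\Psi\}$.

### 3.1. Value Function Approximation

A *candidate* is a triple $g=(\pi,f,\mu)\in\Pi\times\mathcal F\times\Psi$. Its state values are
$$v_h^g(s)=\mathbb E_{a\sim\pi_h(\cdot|s),\,b\sim\mu_h(s,\pi)}f_h(s,a,b),\qquad v^g_{H+1}=0.$$
Let $\mathcal V_h$ be the set of all functions $v_h^g$.

**Assumption 3.1 (Bellman completeness).** *$\mathbb T_hv\in\mathcal F_h$ for all $h$ and all $v\in\mathcal V_{h+1}$.*

**Definition 1 (Empirical covering number).** *Let $\mathcal G$ be a class of maps into a space with pseudometric $\rho$. Then $\mathcal N(\varepsilon,\mathcal G)$ is the least $N$ with the following property. For any $n\le2T$ and any points $z_1,\dots,z_n$, there are $q_1,\dots,q_N\in\mathcal G$ such that*
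$$\min_j\sum_{i=1}^n\rho(q(z_i),q_j(z_i))\le n\varepsilon\quad\text{for all }q\in\mathcal G.$$

For real-valued classes, $\rho$ is the usual distance. A $[0,1]$-valued class of pseudo-dimension $k$ has $\mathcal N(\varepsilon,\mathcal G)\le e(k+1)(2e/\varepsilon)^k$ for $\varepsilon\le1$ (Haussler, 1995).

### 3.2. Opponent Function Approximation

**Assumption 3.2 (Realizability).** *$\mu^*\in\Psi$.*

By backward induction, the two assumptions imply that the action-value function $Q^\pi$ of $(\pi,\mu^*(\pi))$ lies in $\mathcal F$. In particular $J(\pi)\in[0,1]$.

Following the use of test functions by Sun et al. (2019), fix a class $\mathcal W_h$ of functions $\mathscr B\to[0,1]$ that contains every $f_h(s,a,\cdot)$. We measure responses, and cover $\Psi_h$, in the pseudometric
$$\rho_h(p,p')=\sup_{w\in\mathcal W_h}|p[w]-p'[w]|.$$
Taking all measurable functions gives total variation, as in NA25. For $\varepsilon>0$ and $\delta\in(0,1)$, our entropy at step $h$ is
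$$\gamma_h=\log\big(\mathcal N(\varepsilon,\mathcal F_h)\,\mathcal N(\varepsilon,\mathcal V_{h+1})\,\mathcal N(\varepsilon,\Psi_h)\big)+T\varepsilon+\log(eHT/\delta).$$

NA25 assumes that $f_h(s,\pi,\nu)$, the mean of $f_h$ under a policy pair, is $\mathrm{Lip}_Q$-Lipschitz in each policy. It also assumes that $\mu^*$ is $\mathrm{Lip}_{\rm Adv}$-Lipschitz. Its learner knows these constants, so responses that violate them can be removed from $\Psi$. Its entropy is
$$\gamma_{\rm NA}\asymp\log\big(N_{\mathcal F}N_\Pi N^{[]}_\Psi\, TH/\delta\big)+\mathrm{Lip}_Q(1+\mathrm{Lip}_{\rm Adv}).$$
Here $N_{\mathcal F}$ is a sup-norm covering number, $N_\Pi$ a policy-norm covering number and $N_\Psi^{[]}$ the largest uniform $\ell_1$ bracketing number of the $\Psi_h$, all at scale $1/T$.

**Lemma 3.1.** *In that setting, $\gamma_h\lesssim\gamma_{\rm NA}$ for a suitable $\varepsilon$.*

**Example 3.1 (Linear game with discontinuous play).** Let $r_h\in[0,1/H]$ and $\mathbb P_h$ be linear in a known feature $\phi(x)\in\mathbb R^{d_{\rm in}}$. Let $\mathcal F_h$ be the linear functions with values in $[0,(H-h+1)/H]$. Policies are indexed by a set of parameters $\theta=(\theta_h)_h$ with $\theta_h\in\mathbb R^{d_\pi}$, and
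$$\pi_h^\theta(s)=\arg\max_{a\in[A]}\langle\psi_h(s,a),\theta_h\rangle,\qquad \sigma_h(s,\pi^\theta)=\arg\max_{j\in[d_{\rm adv}]}\langle\psi'_h(s,j),\theta_h\rangle.$$
The features $\psi,\psi'$ are known, and ties go to the smallest index. The opponent plays $\mu_h(s,\pi)=\Phi_{h,\sigma_h(s,\pi)}$, where the $\Phi_{h,j}$ are arbitrary unknown distributions on $\mathscr B$. Let $d_{\mathscr B}\le|\mathscr B|$ be the dimension of the span of all functions $\phi_i(s,a,\cdot)$. Let $\mathcal W_h$ be the $[0,1]$-valued members of this span.

The example includes threshold policies on $[0,1]$, for which $N_\Pi=\infty$ in the $\ell_1/\ell_\infty$ policy norm of NA25. It also allows $\mathscr B=[0,1]$, for which $N_\Psi^{[]}=\infty$.

## 4. Algorithmic Framework

Our algorithm is **D**yadic **R**eplay with **O**ptimistic **P**lanning (DROP). To *warm up* a policy means to play it for $m-1$ episodes and ignore the data. Each further consecutive episode of that policy meets the response $\mu^*(\pi)$ and is *recorded*. A *block* is a list of recorded episodes.

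**Fitting a block.** Fix a step $h$ and a block of $n$ episodes with policies $\pi^1,\dots,\pi^n$. Put $z_i=(s_h^i,\pi^i)$ and
$$\mathcal L_h(f,v)=\sum_{i}\big(f(x_h^i)-r_h^i-v(s_{h+1}^i)\big)^2,\qquad \mathrm{dist}_h(\nu,\nu')^2=\sum_i\rho_h(\nu(z_i),\nu'(z_i))^2.$$

We estimate the opponent by pairwise comparisons, in the tradition of Birgé (1983) and Yatracos (1985). Take a cover $\nu^1,\dots,\nu^M$ of $\Psi_h$ at the points $z_i$, as in Definition 1. For each unordered pair $\{j,l\}$ and each $i$, choose $w_i^{jl}\in\mathcal W_h$ such that
$$\Delta_i^{jl}:=(\nu^j(z_i)-\nu^l(z_i))[w_i^{jl}]\quad\text{satisfies}\quad|\Delta_i^{jl}|\ge\tfrac12\rho_h(\nu^j(z_i),\nu^l(z_i)).$$
These choices depend only on $z_1,\dots,z_n$. Define
$$S_{jl}=\sum_i\Delta_i^{jl}\Big(w_i^{jl}(b_h^i)-\tfrac12(\nu^j(z_i)+\nu^l(z_i))[w_i^{jl}]\Big).$$
The estimate $\hat\mu_h$ is the $\nu^l$ that minimizes $\max_jS_{jl}$.

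**Testing a candidate.** Let $R_h=128\gamma_h$. A candidate $g=(\pi,f,\mu)$ *passes* the block if, for every $h$,
$$\mathcal L_h(f_h,v^g_{h+1})-\inf_{f'\in\mathcal F_h}\mathcal L_h(f',v^g_{h+1})\le4R_h\quad\text{and}\quad\mathrm{dist}_h(\mu_h,\hat\mu_h)^2\le9R_h.$$

**Algorithm 1 (DROP).** Start with no stored blocks. Perform rounds $k=1,2,\dots$, and halt as soon as $T$ episodes have been played.

1. **Plan.** Let $g^k=(\pi^k,f^k,\mu^k)$ maximize $v_1^g(s_1)$ among the candidates that pass every stored block. If there are none, choose arbitrarily.
2. **Trial.** Warm up $\pi^k$. Record episodes of $\pi^k$ until $g^k$ fails the block consisting of this trial's recorded episodes. Let $n_k$ be their number.
3. **Replay.** Let $2^j$ be the largest power of two dividing $k$, and let $I_k=\{k-2^j+1,\dots,k\}$. For each $i\in I_k$ in turn, warm up $\pi^i$ and record $n_i$ new episodes.
4. **Store.** Store the episodes of step 3 as one block labeled $I_k$. Delete the blocks whose labels are proper subsets of $I_k$.

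The trial data only determine $n_k$ and are never stored. The following variant of the classical threshold example (Littlestone, 1988) shows why the data cannot simply be pooled.

**Example 4.1.** Suppose that action $a\in(0,1)$ earns no reward and leads to the state $(a,y)$, where $y$ is a fair sign. Let $v_\theta(a,y)=(1+y\operatorname{sgn}(\theta-a))/2$. This class has $O(T)$ patterns on $2T$ points, and every $v_\theta$ has backup $1/2$. If the actions are chosen by bisection, some $v_\theta$ equals $1$ on all $T$ observed states. The constant $f=1$ then has zero empirical loss, although its total squared Bellman error is $T/4$.

**Comparison with BOVL.**

- **Similarities:** Both algorithms plan optimistically, use warm-ups, and fit values by the squared-loss test of GOLF (Jin et al., 2021). Neither is computationally efficient in general.
- **Differences:** BOVL uses equal batches, pools all data and fits likelihoods. DROP ends batches by a test, regenerates its data and needs no densities.

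## 5. Theoretical Guarantees

### 5.1. $\ell_2$-type Eluder Conditions

For a candidate $g=(\pi,f,\mu)$ and a policy $\pi'$, define
$$e_h(g;\pi')=\mathbb E_{\pi'}\big[(f_h-\mathbb T_hv_{h+1}^g)(x_h)^2\big],\qquad u_h(g;\pi')=\mathbb E_{\pi'}\big[\rho_h(\mu_h(s_h,\pi'),\mu^*_h(s_h,\pi'))^2\big].$$
Let $d_1,\dots,d_H\ge1$. The next two conditions are required for all $h$, all $n\le T$, all $\lambda\ge\ell$, and all candidates $g^1,\dots,g^n$ with policies $\pi^1,\dots,\pi^n$.

**Condition 1 (Values).** *If $\sum_{i<t}e_h(g^t;\pi^i)\le\lambda$ for every $t$, then $\sum_te_h(g^t;\pi^t)\le d_h\lambda\ell$.*

**Condition 2 (Opponent).** *The same implication holds with $u_h$ in place of $e_h$.*

Xiong et al. (2023) and NA25 use pointwise conditions. Say that a class $\mathcal G$ of $[-1,1]$-valued functions has *pointwise coefficient* $d\ge1$ if, for all $n\le T$, $\lambda\ge1$, $q_t\in\mathcal G$ and points $z_t$,
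$$\sum_{i<t}q_t(z_i)^2\le\lambda\ \text{ for all }t\le n\quad\Longrightarrow\quad\sum_{t\le n}q_t(z_t)^2\le d\lambda\ell.$$
We read the conditions of NA25 in this way, which is how its proofs use them. Allowing every $\lambda>0$, as printed there, would force all errors to vanish.

**Lemma 5.1.** *(a) Suppose that the residuals $f_h-\mathbb T_hv^g_{h+1}$ and the opponent errors $z\mapsto\rho_h(\mu_h(z),\mu_h^*(z))$ have pointwise coefficient $d$. Then Conditions 1 and 2 hold with $d_h=5d$.*

*(b) A $[-1,1]$-valued class contained in a $k$-dimensional linear space has pointwise coefficient $8k$.*

Our hypotheses are stronger than those of NA25 in two respects. Neither strengthening can be omitted.

**Proposition 1.** *For every $T\ge2$ there are two families of games with $H=2$, $m=1$ and classes $\Pi,\mathcal F,\Psi$ of size polynomial in $T$. Both satisfy all hypotheses of Theorem 1 of NA25, with Lipschitz constants at most $1$ and Eluder coefficients $O(\log T)$. In each family, every learner has $\mathrm{PR}(T)=T$ with probability at least $1/2$ on some game. Moreover, with coefficients $O(\log T)$:*

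*(a) the first family satisfies Assumption 3.1 and Condition 1;*

*(b) the second family satisfies Condition 2 at every step.*

The bound stated in NA25 would be $\tilde O(\sqrt T)$ on these families. The gap is in Step 3 of its Appendix A. There, a confidence constraint that holds for the optimistic response $\mu^t$ is used with $\mu^*$ in its place.

### 5.2. Main Result

Let $d_\Sigma=\sum_hd_h$ and $\iota=\log(2+\min\{T,d_\Sigma\ell\})$.

**Theorem 1.** *Under Assumptions 3.1 and 3.2 and Conditions 1 and 2, with probability at least $1-\delta$, DROP satisfies*
$$\mathrm{PR}(T)\lesssim\iota\sum_{h=1}^H\sqrt{d_h\gamma_hT\ell}\;+\;m\,d_\Sigma\,\iota^2\ell .$$

The algorithm does not need to know the $d_h$.

Consider the repaired setting of NA25, with pointwise coefficient $d_E$. Lemmas 3.1 and 5.1 give
$$\mathrm{PR}(T)\lesssim H\sqrt{d_E\gamma_{\rm NA}T\ell^3}+mHd_E\ell^3.$$
The bound stated in NA25 is $(H+m)\sqrt{d_E\gamma_{\rm NA}T\ell^3}$. Whenever it is below $T$, we have $H\sqrt{d_E\ell^3}\lesssim\sqrt T$, so ours is no larger, logarithms included. Theorem 1 also applies when $\gamma_{\rm NA}=\infty$.

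**Corollary 1.** *In Example 3.1, with $d=d_{\rm in}+d_{\rm adv}$ and probability at least $1-\delta$,*
$$\mathrm{PR}(T)=\tilde O\Big(H\sqrt{d\,(d_{\rm in}+d_{\rm adv}d_{\mathscr B}+d_\pi)\,T}+mdH\Big).$$

The next result shows that Theorem 1 is tight up to logarithmic factors whenever its bound is below $T$.

**Theorem 2.** *Let $H,m,T\ge1$, $d\ge8$ and $N\ge\max\{d,4096H^2\}$ be integers. There are classes and a family of games satisfying the hypotheses of Theorem 1, with $d_h\lesssim d$ and $\gamma_h\lesssim\log(NT/\delta)$, such that every learner has, on some game,*
$$\mathbb E\,\mathrm{PR}(T)\gtrsim\min\big\{T,\;H\sqrt{dT\log N}+mdH\big\}.$$

Every return in this family lies in $[0,1]$. So the factor $H$ cannot be reduced to $\sqrt H$, even with bounded total reward.

**Proposition 2.** *Let $\mathcal C$ be a class of binary functions with VC dimension $k\in[1,\infty]$. Consider two-step games in which $s_2=(\omega,y)$ has an unknown law and the only reward is $\mathbf 1\{b_2=y\}$. A known opponent with $m=1$ answers the policy $\pi_c$, $c\in\mathcal C$, with $b_2=c(\omega)$. The minimax expected policy regret is $\tilde\Theta(\min\{T,\sqrt{kT}\})$.*

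### 5.3. Sketch Proof of the Main Theorem

**Step 1: Valid tests.** Given its schedule, a block consists of independent episodes. Classical symmetrization then shows that the test measures population error up to constants.

**Step 2: Few blocks.** The stored blocks partition the past rounds into $O(\log K)$ groups. Each new candidate therefore has total error $O(\gamma_h\log K)$ on the past policies.

**Step 3: Few rounds.** The Eluder conditions bound the total on-policy error, and each finished trial uses up at least $\gamma_h$ of it at some step. This gives $K=\tilde O(d_\Sigma)$, and Cauchy–Schwarz gives the regret bound. Appendix A has the full proof.

## 6. Conclusion and Discussion

Under completeness and $\ell_2$-type Eluder conditions, the minimax policy regret is $H\sqrt{d\gamma T}+mdH$ up to logarithmic factors, whenever this is below $T$. Attaining it requires no continuity. This answers the question in NA25 of what can replace its Lipschitz assumptions. The exact logarithmic factors remain open, as does whether the same rate is attainable without replaying policies.

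## A. Full Proof of Main Theorem

For a block with policies $\pi^1,\dots,\pi^n$, put
$$\mathrm{err}(g)=\max_h\frac1{R_h}\max\Big\{\sum_ie_h(g;\pi^i),\ \sum_iu_h(g;\pi^i)\Big\}.$$
Call the block *good* if, for every candidate $g$,
$$\mathrm{err}(g)\le1\ \Longrightarrow\ g\text{ passes}\ \Longrightarrow\ \mathrm{err}(g)\le34.\tag{1}$$
By Lemma D.1, a block of at most $T$ episodes with a fixed schedule is good with probability at least $1-\delta/T^2$.

**Step 1: Good blocks and optimism.** Fix $\tau\in[T]$ and condition on the history before episode $\tau$.

If a replay starts at $\tau$, its schedule is already determined and has at most $T$ recorded episodes. Because of the warm-ups, these episodes are independent, with laws induced by $(\pi^i,\mu^*(\pi^i))$.

If a trial starts at $\tau$, generate $T$ independent recorded episodes of its policy in advance. Every block that the trial tests is one of the $T$ prefixes of this list.

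A union bound over $\tau$ and the prefixes shows that all blocks used are good with probability at least $1-\delta$. We work on this event.

For every $\pi$, the candidate $(\pi,Q^\pi,\mu^*)$ has zero error, so it passes every block. Hence $v_1^{g^k}(s_1)\ge J^*$. Let $\xi_h^k=e_h(g^k;\pi^k)+u_h(g^k;\pi^k)$. Lemma B.1 gives
$$J^*-J(\pi^k)\le\sum_h\sqrt{2\xi_h^k}.\tag{2}$$

**Step 2: The replay schedule.** Let $K\le T$ be the number of rounds begun, and let $L=\lfloor\log_2K\rfloor+2$. If the last trial is interrupted, $n_K$ denotes the number of episodes it recorded.

By induction, the labels stored after round $k$ partition $[k]$ into dyadic intervals, one for each nonzero binary digit of $k$. Indeed, $I_k$ merges $\{k\}$ with the last intervals of $[k-1]$, which have lengths $2^{j-1},\dots,2,1$. So at most $L-1$ blocks are stored after any round.

An index belongs to only one dyadic interval of each length. So the policy of any round is run at most $L$ times, counting its trial.

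**Step 3: Total error and number of rounds.** List the recorded trial episodes in order, and assign $g^k$ to each episode of trial $k$. The list has length at most $T$. Consider a position in trial $k$.

- For each $i<k$, the stored blocks contain exactly $n_i$ episodes of round $i$'s policy. Since $g^k$ passes all these blocks, (1) gives $\sum_{i<k}n_ie_h(g^k;\pi^i)\le34(L-1)R_h$.
- The earlier episodes of trial $k$, if there are any, form a block that $g^k$ passed. They contribute at most $34R_h$.

The same bounds hold for $u_h$. The premises of Conditions 1 and 2 therefore hold with $\lambda=34LR_h\ge\ell$, and
$$\sum_kn_k\xi_h^k\le68\,L\,d_hR_h\ell.\tag{3}$$

Each trial $k<K$ ends with a failed test. By (1), $\sum_hn_k\xi_h^k/R_h>1$. Summing over $k$ and using (3) gives
$$K\le1+68Ld_\Sigma\ell.\tag{4}$$
Since $2^{L-2}\le K\le T$, it follows that $L\lesssim\iota$.

**Step 4: The regret.** The comparator earns at most $H$ in each of its first $m-1$ episodes and at most $J^*$ afterwards. Each of the learner's warm-up episodes loses at most $J^*\le1$, and there are at most $(m-1)LK$ of them.

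Let $N_k$ count all recorded episodes attributed to round $k$, including replays. Then $N_k\le Ln_k$ and $\sum_kN_k\le T$. By (2), Cauchy–Schwarz and (3),
$$\mathrm{PR}(T)\le(m-1)(H+LK)+\sum_h\sqrt{2T\sum_kN_k\xi_h^k}\le(m-1)(H+LK)+L\sum_h\sqrt{136\,d_hR_hT\ell}.$$
The theorem follows from (4), $H\le d_\Sigma$ and $L\lesssim\iota$. ∎

## B. Technical Lemmas

**Lemma B.1.** *Every candidate $g=(\pi,f,\mu)$ satisfies*
$$v_1^g(s_1)-J(\pi)\le\sum_h\Big(\sqrt{u_h(g;\pi)}+\sqrt{e_h(g;\pi)}\Big).$$

*Proof.* By telescoping,
$$v_1^g(s_1)-J(\pi)=\sum_h\mathbb E_\pi[v_h^g(s_h)-f_h(x_h)]+\sum_h\mathbb E_\pi[(f_h-\mathbb T_hv_{h+1}^g)(x_h)].$$
Since $f_h(s,a,\cdot)\in\mathcal W_h$, the conditional mean of $v_h^g(s_h)-f_h(x_h)$ given $s_h$ is at most $\rho_h(\mu_h(s_h,\pi),\mu_h^*(s_h,\pi))$. Apply Jensen's inequality to both sums. ∎

The next lemma uses offset symmetrization (Liang et al., 2015). We include the proof because our samples are not identically distributed.

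**Lemma B.2.** *Let $Z_1,\dots,Z_n$ be independent. Let $\mathcal G$ be a $[-1,1]$-valued class with $\mathbb Eq(Z_i)^2\le\mathbb Eq(Z_i)$ for all $q\in\mathcal G$ and all $i$. Suppose that its restriction to any $2n$ points is covered by $N$ balls of $\ell_1$-radius $\kappa$. Then, with probability at least $1-3\eta$, every $q\in\mathcal G$ satisfies*
$$\Big|\sum_i\big(q(Z_i)-\mathbb Eq(Z_i)\big)\Big|\le\tfrac12\sum_i\mathbb Eq(Z_i)+16\log(N/\eta)+6\kappa.$$

*Proof.* Let $\mathcal H$ be $\mathcal G$, $-\mathcal G$ or $\{-q^2:q\in\mathcal G\}$. Each has covers of size $N$ and radius $2\kappa$. By clipping, we may take the centers in $[-1,1]^{2n}$. Set
$$X=\sup_{p\in\mathcal H}\sum_i\Big(\mathbb Ep(Z_i)-p(Z_i)-\tfrac18\big(p(Z_i)^2+\mathbb Ep(Z_i)^2\big)\Big).$$
Take independent copies $Z_i'$ and fair signs $\sigma_i$. Write $p_i=p(Z_i)$ and $p_i'=p(Z_i')$. Jensen's inequality and the symmetry of each pair $(Z_i,Z'_i)$ give
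$$\mathbb Ee^{X/8}\le\mathbb E\exp\Big(\tfrac18\sup_{p\in\mathcal H}\sum_i\big(\sigma_i(p_i'-p_i)-\tfrac18(p_i^2+p_i'^2)\big)\Big).$$
Condition on the $2n$ points. Replacing $p$ by its center changes the inner sum by at most $\frac54\cdot2\kappa\le3\kappa$. For each center,
$$\mathbb E_\sigma e^{\sum_i\sigma_i(p_i'-p_i)/8}\le e^{\sum_i(p_i'-p_i)^2/128}\le e^{\sum_i(p_i^2+p_i'^2)/64}.$$
Thus $\mathbb Ee^{X/8}\le Ne^{3\kappa/8}$. So $X\le R:=8\log(N/\eta)+3\kappa$ with probability at least $1-\eta$.

Suppose this holds for all three classes. The third class and $q^4\le q^2$ give
$$\sum_i q(Z_i)^2\le\tfrac97\sum_i\mathbb Eq(Z_i)^2+\tfrac87R.$$
The first two classes then bound the absolute deviation by $\frac27\sum_i\mathbb Eq(Z_i)^2+\frac87R$, which implies the claim. ∎

## C. Opponent Estimation

**Lemma C.1.** *Fix $h$ and the schedule of a block of $n\le T$ episodes. With probability at least $1-\eta$,*
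$$\mathrm{dist}_h(\hat\mu_h,\mu_h^*)^2\le66T\varepsilon+32\log(\mathcal N(\varepsilon,\Psi_h)/\eta).$$

*Proof.* Condition on $z_1,\dots,z_n$. The cover and the test functions are now fixed, and the actions $b_h^i\sim\mu_h^*(z_i)$ are independent. Choose $j$ with $\sum_i\rho_h(\nu^j(z_i),\mu_h^*(z_i))\le n\varepsilon$. For any $l$, omitting the superscripts $jl$,
$$S_{jl}=\tfrac12\sum_i\Delta_i^2+\sum_i\Delta_i\,(\mu_h^*(z_i)-\nu^j(z_i))[w_i]+Y_l,\qquad Y_l=\sum_i\Delta_i\big(w_i(b_h^i)-\mu_h^*(z_i)[w_i]\big).$$
The middle term is at least $-n\varepsilon$. Hoeffding's lemma gives $\mathbb Ee^{-2Y_l}\le e^{\sum_i\Delta_i^2/2}$. By Markov's inequality and a union bound, with probability at least $1-\eta$, every $l$ satisfies
$$S_{jl}\ge\tfrac14\sum_i(\Delta_i^{jl})^2-R,\qquad R=n\varepsilon+\tfrac12\log(M/\eta).$$
Since $S$ is antisymmetric, $\max_lS_{lj}\le R$. The selected index $\hat l$ therefore has $S_{j\hat l}\le R$, so $\sum_i(\Delta_i^{j\hat l})^2\le8R$. It follows that $\mathrm{dist}_h(\nu^j,\hat\mu_h)^2\le32R$.

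Also $\mathrm{dist}_h(\nu^j,\mu_h^*)^2\le n\varepsilon$, because $\rho_h\le1$. The triangle inequality gives $\mathrm{dist}_h(\hat\mu_h,\mu^*_h)^2\le64R+2n\varepsilon$. ∎

## D. In-distribution Error Control

**Lemma D.1.** *A block of $n\le T$ episodes with a fixed schedule satisfies (1) with probability at least $1-\delta/T^2$.*

*Proof.* Let $\eta=\delta/(7HT^2)$, so that $\log(1/\eta)\le2\log(eHT/\delta)$. Fix $h$.

*Values.* For $f\in\mathcal F_h$ and $v\in\mathcal V_{h+1}$, put $\mathcal E=f-\mathbb T_hv$ and $y=r_h(x)+v(s')$. Define
$$q(x,s')=(f(x)-y)^2-(\mathbb T_hv(x)-y)^2=\mathcal E(x)\big(\mathcal E(x)+2\zeta\big),\qquad\zeta=\mathbb P_hv(x)-v(s').$$
Given $x$, the variable $\zeta\in[-1,1]$ has mean zero and variance at most $1/4$. Hence $|q|\le3$, $\mathbb Eq=\mathbb E\mathcal E^2$ and $\mathbb Eq^2\le2\mathbb Eq$.

As a function of the three values $f(x)$, $\mathbb T_hv(x)$ and $v(s')$, the quantity $q$ is Lipschitz with constants $4$, $4$ and $2$. Since $\mathbb T_hv\in\mathcal F_h$, Lemma B.2 applies to the functions $q/3$ with $N=\mathcal N(\varepsilon,\mathcal F_h)^2\mathcal N(\varepsilon,\mathcal V_{h+1})$ and $\kappa=7T\varepsilon$. Write $B=\sum_i\mathbb E_{\pi^i}\mathcal E(x_h)^2$. We obtain, for all $f$ and $v$,
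$$|\mathcal L_h(f,v)-\mathcal L_h(\mathbb T_hv,v)-B|\le B/2+R_h.\tag{5}$$

*Opponent.* Apply Lemma B.2 to the functions $z\mapsto\rho_h(\mu_h(z),\mu_h^*(z))^2$, with $N=\mathcal N(\varepsilon,\Psi_h)$ and $\kappa=4T\varepsilon$. Write $U=\sum_iu_h(g;\pi^i)$. Together with Lemma C.1, this gives, for all $\mu_h$,
$$|\mathrm{dist}_h(\mu_h,\mu_h^*)^2-U|\le U/2+R_h,\qquad\mathrm{dist}_h(\hat\mu_h,\mu_h^*)^2\le R_h.\tag{6}$$
Inequalities (5) and (6) hold for all $h$ with probability at least $1-7H\eta=1-\delta/T^2$.

*Passing implies small error.* If $g$ passes, completeness and (5) give $B/2-R_h\le4R_h$, so $B\le10R_h$. Also $\mathrm{dist}_h(\mu_h,\mu_h^*)\le4\sqrt{R_h}$, so (6) gives $U\le34R_h$.

*Small error implies passing.* Suppose that $B,U\le R_h$. Apply (5) to $f_h$ and to each $f'\in\mathcal F_h$. The excess loss in the test is then at most $\frac32B+2R_h\le4R_h$. By (6), $\mathrm{dist}_h(\mu_h,\hat\mu_h)\le(\sqrt{5/2}+1)\sqrt{R_h}\le3\sqrt{R_h}$. ∎

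## E. Lower Bounds

Throughout this appendix, $\rho_h$ is total variation and $\varepsilon=1/T$.

### E.1. Proof of Theorem 2

We give one family for each term and use the one with the larger lower bound. Both have two states: the initial state *alive* and the absorbing state *dead*.

**The statistical term.** Each step contains a grouped-experts problem of the kind studied by Eldowa et al. (2023) and Chen et al. (2024). Let $\mathscr A=[d]\times[N]$ and $\mathscr B=\{0,1\}^N$. Let $\Pi$ be the set of fixed action sequences. Under action $(j,k)$, the learner dies if the opponent's bit $b^{(k)}$ is $1$. It earns reward $1$ at step $H$ if it survives all $H$ steps. Put
$$p=\frac1{2H},\qquad\Delta=\min\Big\{p,\sqrt{\frac{d\log N}{64T}}\Big\}.$$
Each step $h$ has a hidden target $(j_h^*,k_h^*)$. Suppose the current policy plays $(j,k)$ at step $h$. The opponent then draws independent bits, with mean $p$ for bit $k$ and mean $1/2$ for the others. If $j=j_h^*$, the mean of bit $k_h^*$ is lowered by $\Delta$.

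*Hypotheses.* Let $\mathcal F_h=\{c\,\mathbf 1\{\text{alive}\}(1-b^{(k)}):c\in[0,1]\}$, where $k$ is the second coordinate of the action. This class is complete and one-dimensional. The classes $\mathcal F_h$ and $\mathcal V_h$ have covers of size $O(T)$, and $|\Psi_h|=dN$. Thus $\gamma_h\lesssim\log(NT/\delta)$.

On the policies that use a given group $j$ at step $h$, each opponent error is either identically zero or always in $[\Delta,2\Delta]$. Under the pointwise premise, a nonzero term therefore has at most $\lambda/\Delta^2$ predecessors in its group. Each group contributes at most $4\Delta^2(\lambda/\Delta^2+1)\le5\lambda$. Lemma 5.1 gives $d_h\lesssim d$.

*Regret.* A policy that misses $w$ targets has value $(1-p)^w(1-p+\Delta)^{H-w}$. Its gap is at least $w\Delta(1-p)^{H-1}\ge w\Delta/2$.

Draw the targets independently and uniformly. Fix $h$ and the targets of the other steps. Let $P_{jk}$ be the law of the interaction when the target at step $h$ is $(j,k)$. Let $P_0$ be the law when no mean is lowered at step $h$. All counts below refer to step $h$.

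Set $n=8T/d$. Let $C_{jk}(t)$ be the number of plays in group $j$ up to episode $t$, plus $H$ times the number of plays of $(j,k)$. Let $\Lambda_{jk}$ be the product of the one-episode likelihood ratios of $P_{jk}$ to $P_0$ over the episodes with $C_{jk}(t)\le n$. Whether an episode is included is determined before its bits are drawn.

Under $P_0$, each factor has conditional mean $1$. Its conditional second moment is $1$ outside group $j$, at most $1+4H\Delta^2$ at action $(j,k)$, and $1+4\Delta^2$ elsewhere in the group. Factors for different $k$ use independent bits. Therefore
$$\mathbb E_0\Lambda_{jk}=1,\qquad\mathbb E_0\Lambda_{jk}^2\le e^{4\Delta^2n}\le\sqrt N,\qquad\mathbb E_0\Lambda_{jk}\Lambda_{jk'}=1\quad(k\ne k').$$
In particular, $\frac1N\sum_k\Lambda_{jk}$ has variance at most $N^{-1/2}$.

Let $G_j$ be the event that group $j$ is played at most $n/2$ times. Let $F_{jk}$ be the event that $(j,k)$ is played more than $n/(2H)$ times. On $G_j\setminus F_{jk}$, the variable $\Lambda_{jk}$ is the full likelihood ratio. On $G_j$, at most $H$ of the events $F_{jk}$ occur. By Cauchy–Schwarz,
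$$\frac1N\sum_kP_{jk}(G_j)\ge\frac1N\sum_k\mathbb E_0\big[\Lambda_{jk}(\mathbf 1_{G_j}-\mathbf 1_{G_j\cap F_{jk}})\big]\ge P_0(G_j)-N^{-1/4}-\sqrt{H/\sqrt N}\ge P_0(G_j)-\tfrac14.$$

At most $d/4$ of the events $G_j$ can fail together. So $P_{jk}(G_j)$ averages at least $1/2$ over $(j,k)$. On $G_j$, the target is played at most $4T/d\le T/2$ times. Each target is therefore missed at least $T/4$ times in expectation, and
$$\mathbb E\,\mathrm{PR}(T)\ge H\Delta T/8=\min\big\{T/16,\ H\sqrt{dT\log N}/64\big\}.$$

**The memory term.** Let $\mathscr A=[H]\times[d]$ and $\mathscr B=\{0,1\}$. Let $\Pi$ be the set of constant policies. There is one hidden target $(h,j)$. The opponent plays $b=1$ at step $h$ if the last $\min\{t,m\}$ policies all equal the target. In all other cases it plays $0$. When alive, $b=1$ pays $1$ and leads to the dead state.

The class $\mathcal F_h=\{\mathbf 1\{\text{alive}\}(b+c(1-b)):c\in[0,1]\}$ is complete and lies in a two-dimensional space. We have $|\Psi_h|\le d+1$. The opponent errors at step $h$ lie in the span of the indicators of the $d$ policies $(h,\cdot)$. So the required bounds on $d_h$ and $\gamma_h$ hold.

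The comparator earns $1$ in every episode, and no return exceeds $1$. Let $T_0=\min\{T,\lfloor mdH/4\rfloor\}$. Run the learner for $T_0$ episodes against an opponent that always plays $0$. At most $1+T_0/m\le dH/2$ targets would have triggered a payment in this run. For a uniform target, the learner thus earns nothing in the first $T_0$ episodes with probability at least $1/2$. Hence $\mathbb E\,\mathrm{PR}(T)\ge T_0/2$. ∎

### E.2. Proof of Proposition 1

Let $N=2T$, $\mathscr A=[N]$ and $\mathscr B=\{0,1\}$. The policy $\pi_j$ always plays $j$. The rewards are $r_1=0$ and $r_2=b$, and $\mathcal F_2=\{r_2\}$. The games are indexed by $\theta\in[N]$. Game $\theta$ has opponent $\mu^\theta$, and $\Psi=\{\mu^\theta:\theta\in[N]\}$.

Every $\mu^\theta$ plays $0$ at step 1, so the opponent condition of NA25 holds trivially. Distinct policies are at distance $2$ in the $\ell_1/\ell_\infty$ norm, so both Lipschitz constants are at most $1$.

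In both families, playing $\pi_j$ earns $\mathbf 1\{j=\theta\}$ and reveals only this bit. For uniform $\theta$, the learner never plays $\pi_\theta$ with probability at least $1/2$. Its regret is then $T$.

**(a)** Use a single state. Let $\mu^\theta$ answer $\pi_j$ with $b_2=\mathbf 1\{j=\theta\}$, and let $\mathcal F_1$ consist of the constants $0$ and $1$. Assumption 3.1 holds. All residuals are constant, so their pointwise coefficient is $O(1)$.

**(b)** Take an array of bits $M(\theta,i,j)$ with $M(\theta,j,j)=\mathbf 1\{\theta=j\}$. In game $\theta$, action $i$ leads to the state $(i,\mathbf 1\{i=\theta\})$. At state $(i,y)$, the opponent $\mu^\theta$ answers $\pi_j$ with $M(\theta,i,j)$ if $i\ne j$, and with $y$ if $i=j$. Let
$$\mathcal F_1=\{i\mapsto M(\theta',i,j):\theta',j\in[N]\}.$$
In game $\theta$, the backup of $r_2$ under $(\pi_j,\mu^\theta(\pi_j))$ is $M(\theta,\cdot,j)$. So completeness holds for the true opponent.

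It remains to choose $M$ so that the Eluder coefficients are small. A step-1 residual under the true opponent is a difference of two *rows* $M(\theta',\cdot,j)$, with points $i$. A step-2 opponent error vanishes when $i=j$. Otherwise it is the absolute difference of two rows $M(\theta',\cdot,\cdot)$, with points $(i,j)$, $i\neq j$.

In either case, call a sequence $(q_t,z_t)$ of row differences and points a *ladder* if $q_t(z_t)\ne0$ and $q_t(z_i)=0$ for all $i<t$. The points of a ladder are distinct. Viewed as edges between rows, its differences form a forest. Indeed, the earliest edge $q_t$ of a cycle would be a signed sum of later edges, all of which vanish at $z_t$.

Draw the entries with $i\ne j$ as independent fair bits. In a ladder of length $2n$, the last $n$ edges vanish at the first $n$ points. There are at most $N^{5n}$ choices of such a forest and such points. If all entries involved were fair bits, the probability of vanishing would be $2^{-n^2}$. At most $2n$ of these entries are fixed, which raises the probability by a factor of at most $2^{2n}$.

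For $n=\lceil5\log_2N\rceil+4$, the union bound over both cases is at most $2\cdot2^{-2n}<1$. Fix an array with no ladder of length $2n$.

Now take a sequence satisfying the pointwise premise, and keep the indices with $q_t(z_t)\ne0$. Each has at most $\lambda$ predecessors $i$ with $q_t(z_i)\ne0$. Greedy coloring splits these indices into at most $\lambda+1$ ladders. Hence $\sum_tq_t(z_t)^2\le2n(\lambda+1)\lesssim\lambda\log T$. Lemma 5.1(a), applied to the opponent errors, gives Condition 2. ∎

### E.3. Proof of Proposition 2

For the upper bound, let $\mathcal F_1$ be the constants in $[0,1]$, let $\mathcal F_2=\{r_2\}$, and let $\Psi=\{\mu^*\}$. Then $d_h\lesssim1$. For finite $k$, Sauer's lemma gives $\mathcal N(\varepsilon,\mathcal V_2)\le(2T+1)^k$. Apply Theorem 1 with $\delta=1/(2T)$, and note that $\mathrm{PR}(T)\le T$ always.

The lower bound is the usual Assouad argument. Let $n=\min\{k,T\}$ and $\Delta=\frac18\sqrt{n/T}$. Take $\omega$ uniform on $n$ shattered points. At the $i$-th point, let $y=\sigma_i$ with probability $\frac12+\Delta$, where $\sigma$ is uniform on $\{0,1\}^n$. Each point with $c(\omega_i)\ne\sigma_i$ costs $2\Delta/n$ per episode.

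Flipping $\sigma_i$ changes the law of the interaction by at most $16\Delta^2T/n=1/4$ in Kullback–Leibler divergence. By Pinsker's inequality, the change in total variation is less than $1/2$. So in every episode the learner is wrong at each point with probability at least $1/4$. The expected regret is at least $T\Delta/2=\sqrt{nT}/16$. ∎

## F. Proofs of Supporting Lemmas in the Main Paper

*Proof of Lemma 3.1.* Let $\varepsilon=(2+\mathrm{Lip}_Q(1+\mathrm{Lip}_{\rm Adv}))/T$. The sup-norm cover gives $\mathcal N(\varepsilon,\mathcal F_h)\le N_{\mathcal F}$. Choosing one response from each nonempty bracket gives $\mathcal N(\varepsilon,\Psi_h)\le N^{[]}_\Psi$.

Replacing $f$ and then $\mu$ by their representatives changes $v_h^g$ by at most $2/T$ at every state. Replacing $\pi$ next changes it by at most $\mathrm{Lip}_Q(1+\mathrm{Lip}_{\rm Adv})/T$. Thus $\mathcal N(\varepsilon,\mathcal V_h)\le N_{\mathcal F}N_\Psi^{[]}N_\Pi$. ∎

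*Proof of Lemma 5.1.* (a) We treat each condition separately. Let $q_t$ be the relevant error function of $g^t$. Draw independent points $Z_i$ from the step-$h$ distributions of the policies $\pi^i$. The sum $Y_t=\sum_{i<t}q_t(Z_i)^2$ has independent terms in $[0,1]$ and mean at most $\lambda$. So $\mathbb Ee^{Y_t}\le e^{2\lambda}$, and $\Pr(Y_t>4\lambda)\le e^{-2\lambda}\le T^{-2}$.

With probability at least $1-1/T$, the pointwise premise therefore holds with $4\lambda$. Hence $\mathbb E\sum_tq_t(Z_t)^2\le4d\lambda\ell+1\le5d\lambda\ell$.

(b) This is the elliptical potential argument (Abbasi-Yadkori et al., 2011). Restrict the space to $z_1,\dots,z_n$, so that we may assume its dimension satisfies $1\le k\le n$. Choose $k$ of these points to maximize the absolute determinant of the evaluations of a basis. By Cramer's rule, $q_t(z_i)=\langle\theta_t,\varphi_i\rangle$, where $\varphi_i\in[-1,1]^k$ and $\theta_t\in[-1,1]^k$ lists the values of $q_t$ at the chosen points.

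Let $\Sigma_t=I/k+\sum_{i<t}\varphi_i\varphi_i^\top$. The premise gives $\|\theta_t\|_{\Sigma_t}^2\le1+\lambda\le2\lambda$. Therefore
$$\sum_tq_t(z_t)^2\le2\lambda\sum_t\min\{1,\|\varphi_t\|^2_{\Sigma_t^{-1}}\}\le4\lambda\log\frac{\det\Sigma_{n+1}}{\det\Sigma_1}\le4\lambda k\log(1+nk)\le8k\lambda\ell.\qquad∎$$

*Proof of Corollary 1.* Backups are linear and have the required range, so Assumption 3.1 holds. By Lemma 5.1(b), the residuals have pointwise coefficient $8d_{\rm in}$.

For the opponent, take responses $\mu^t$ and points $z_t$. Choose $w_t\in\mathcal W_h$ attaining at least half of $\rho_h(\mu_h^t(z_t),\mu_h^*(z_t))$. The function $z\mapsto(\mu_h^t(z)-\mu_h^*(z))[w_t]$ is bounded in absolute value by the opponent error. It lies in the span of the $d_{\rm adv}$ indicators $\mathbf 1\{\sigma_h(z)=j\}$. So the opponent errors have pointwise coefficient $32d_{\rm adv}$, and $d_h\lesssim d$.

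For the entropy, a subset of the unit ball of a $k$-dimensional normed space has a $1/T$-cover of size $(1+2T)^k$. Apply this to $\mathcal F_h$ in the sup norm, with $k=d_{\rm in}$. Apply it also to each $\Phi_{h,j}$ in $\rho_h$, with $k=d_{\mathscr B}$.

On $2T$ states, the values of $\pi_h^\theta$ and $\sigma_h(\cdot,\pi^\theta)$ are determined by the signs of at most $M=2T(A^2+d_{\rm adv}^2)$ linear forms in $\theta_h$. An arrangement of $M$ hyperplanes in $\mathbb R^{d_\pi}$ has at most $(2M+1)^{d_\pi}$ faces. Choose one policy for each sign pattern that occurs. Combined with the two covers above, this gives a $2/T$-cover of $\mathcal V_h$.

Thus $\gamma_h=\tilde O(d_{\rm in}+d_{\rm adv}d_{\mathscr B}+d_\pi)$ at $\varepsilon=2/T$, and Theorem 1 applies. ∎
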